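# Block Cuts for Completely Positive Matrices Approximate the Stability Number within $3+2\sqrt2$, and No Better

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Anstreicher strengthen the doubly nonnegative relaxation of a completely positive program by copositive cuts built from a partition of the indices into blocks. We determine the worst-case strength of these cuts for the maximum stable set problem. When the cuts from all partitions are imposed, the resulting bound is less than $3+2\sqrt2$ times the stability number $\alpha$ on every graph. We construct graphs showing that this constant is best possible. With at most $k$ blocks, the supremum of the bound over graphs with stability number at most $\alpha\ge2$ is infinite for $k\le\alpha$ and equals $\alpha^2$ for $k=\alpha+1$. We also find its asymptotic value when $\alpha\to\infty$ and $k/\alpha$ has a limit greater than one. The constant $3+2\sqrt2$ does not improve if the partitions are supplemented by any $\exp(n^{2-\varepsilon})$ other zero patterns fixed in advance.

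## 1 Introduction

We write $\mathcal S_n$ for the real symmetric matrices of order $n$. A matrix in $\mathcal S_n$ is doubly nonnegative (DNN) if it is positive semidefinite and has no negative entry. It is completely positive (CP) if it is a sum of matrices $xx^T$ with $x\ge0$. The corresponding cones are $\mathcal D_n\supset\mathcal C_n$. The dual cone $\mathcal C_n^*$ consists of the copositive matrices, and $\mathcal D_n^*$ consists of the sums of a positive semidefinite and a nonnegative matrix.

A standard test for relaxations of $\mathcal C_n$ is the stability number of a graph $G$ with adjacency matrix $A$. By [MS65, dKP02],
$$\alpha(G)^{-1}=\min\{(I+A)\bullet X:\ E\bullet X=1,\ X\in\mathcal C_n\},\tag{1}$$
where $E$ is the all-ones matrix. Using $\mathcal D_n$ in (1) gives the bound $\vartheta'(G)$, which can be of order $n^{1/3}$ even when $\alpha(G)=2$, as the graphs in [Alo94] show. One way to improve it is to add cuts $V\bullet X\ge0$ with $V\in\mathcal C_n^*$. Separation for $n=5$ is treated in [BAD09, DA10, BD13]. For larger $n$, Dong and Anstreicher [DA10, Theorem 9] partition the indices into $k$ blocks. They require each principal submatrix of $V$ with one index from every block to lie in $\mathcal D_k^*$, and they complete the diagonal blocks to have rank at most one. We call the results *block cuts*. In their experiments one such cut closes the gap for a graph on 12 vertices, while on other graphs a gap remains.

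This paper determines how much block cuts can achieve in the worst case. Let $\beta_k(G)$ be the bound obtained by adding to the DNN relaxation every block cut with at most $k$ blocks, where $k=\infty$ is allowed. We include all partitions, whereas [DA10] selects partitions from the zeros of a current solution. In Section 2 we prove that
$$\beta_\infty(G)<(3+2\sqrt2)\,\alpha(G)\quad\text{for every graph }G.$$
The same guarantee holds for every standard quadratic program whose matrix is nonnegative with unit diagonal. In Section 3 we construct matrices that satisfy all block cuts at once, and obtain an exact formula for
$$R(\alpha,k)=\sup\{\beta_k(G):\alpha(G)\le\alpha\},\qquad\alpha\ge2.$$
In Section 4 we use the formula to show that $R(\alpha,k)=\infty$ for $k\le\alpha$ and $R(\alpha,\alpha+1)=\alpha^2$. If $\alpha\to\infty$ and $k/\alpha\to\kappa\in(1,\infty]$, we show that $R(\alpha,k)/\alpha$ converges to
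$$c(\kappa)=\begin{cases}\dfrac{\kappa(\kappa+1)}{\kappa-1},&1<\kappa\le1+\sqrt2,\\[2mm]3+2\sqrt2,&\kappa\ge1+\sqrt2.\end{cases}\tag{2}$$
Thus about $2.41\alpha$ blocks give a ratio of about $5.83$, and asymptotically more blocks give nothing further. In Section 5 we show that the limit persists for much larger families of cuts.

Guarantees for (1) have mostly concerned hierarchies of inner approximations of $\mathcal C_n^*$ [BdK02, dKP02]. These converge to $\alpha(G)$, and Baek and Vargas [BV26] recently proved that the sum-of-squares hierarchy is exact at level $\alpha(G)-1$. Our upper bound uses an averaging argument related to the analysis of the linear hierarchy in [BdK02, dKP02]. The closest work on cuts other than [DA10] is [BFL10], which derives them from graphs of known clique number. We know of no earlier approximation guarantee or worst-case lower bound for the closure of the block cuts.

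**Notation:** We write $[n]=\{1,\dots,n\}$. The vector of ones is $e$, the $i$th unit vector is $e_i$, and $\bar w=e^Tw/n$ for $w\in\Re^n$. The symbols $\bullet$ and $\circ$ denote the trace inner product and the entrywise product. Inequalities $\ge$ between matrices are entrywise, $\succeq$ is the semidefinite order, and $\|\cdot\|$ is the Euclidean or spectral norm. The principal submatrix of $X$ on a set $C$ is $X[C]$. The graph $G(X)$ has an edge for each nonzero off-diagonal entry of $X$, and $\omega$ denotes the clique number. Expectation is written $\mathbb E$.

## 2 Bounds based on random partitions

In this section we define the cuts and prove the upper bound. It is convenient to allow an arbitrary graph in place of a partition.

**Definition 1.** *Let $\Gamma$ be a graph on $[n]$, called a pattern. A matrix $V\in\mathcal S_n$ is a $\Gamma$-cut if $V[C]\in\mathcal D^*_{|C|}$ for every clique $C$ of $\Gamma$, and $v_{ij}=\sqrt{v_{ii}v_{jj}}$ whenever $i\ne j$ are nonadjacent. It is normalized if its diagonal is $e$ and all its entries lie in $[-1,1]$. A block cut with at most $k$ blocks is a $\Gamma$-cut for which $\Gamma$ is complete multipartite with at most $k$ parts.*

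Block cuts are precisely the matrices of the form $\tilde V$ in [DA10, Theorem 9]. Let $\mathcal B_n^k$ be the set of $X\in\mathcal D_n$ with $V\bullet X\ge0$ for every block cut $V$ with at most $k$ blocks. Then $\beta_k(G)$ is defined by using $\mathcal B_n^k$ in (1). The normalized $\Gamma$-cuts form a compact convex set containing $E$.

The next lemma collects some standard facts. Part (iii) is the argument of [MS65]; see also [HJR05].

**Lemma 1.** *(i) If $V\in\mathcal D_r^*$, then the matrix with entries $\min\{v_{ij},\sqrt{v_{ii}v_{jj}}\}$ is in $\mathcal D_r^*$.*

*(ii) For every $\Gamma$-cut $V$ there are a normalized $\Gamma$-cut $U$ and $w\ge0$ with $V\ge U\circ ww^T$.*

*(iii) Suppose that $U\in\mathcal S_n$ has unit diagonal, and $u_{ij}=1$ for all pairs nonadjacent in $\Gamma$. Then $\min\{x^TUx:x\ge0,\ e^Tx=1\}$ is attained at a point supported on a clique of $\Gamma$.*

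*Proof.* For (i), choose $P\succeq0$ with $P\le V$ and the same diagonal as $V$. Then also $p_{ij}\le\sqrt{v_{ii}v_{jj}}$.

For (ii), put $w_i=\sqrt{v_{ii}}$. Let $u_{ij}=\min\{1,v_{ij}/(w_iw_j)\}$ if $w_iw_j>0$, and $u_{ij}=1$ otherwise. Since $v_{ij}\ge-w_iw_j$ for all $i,j$, we have $|u_{ij}|\le1$ and $V\ge U\circ ww^T$. The clique conditions follow from (i), since the rows with $w_i=0$ are nonnegative.

For (iii), take a minimizer with smallest support. If the support contains nonadjacent $i$ and $j$, the objective is affine in the direction $e_i-e_j$. One of $x_i,x_j$ can then be made zero without increasing it, a contradiction. $\square$

By (ii) and (iii), every $\Gamma$-cut is copositive, so $\beta_k(G)\ge\alpha(G)$.

For $Q=I+A$, the following lemma is the familiar fact that the DNN relaxation approximates vertex cover within a factor of two.

**Lemma 2.** *Suppose that $Q\in\mathcal S_r$ is nonnegative with unit diagonal, and that $x^TQx\ge(e^Tx)^2/\alpha$ for all $x\ge0$, where $\alpha\ge1$. Then $\frac{r+\alpha}2Q-E\in\mathcal D_r^*$.*

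*Proof.* Let $0\ne Y\in\mathcal D_r$ be the Gram matrix of $y_1,\dots,y_r$. We must show that $\theta=(E\bullet Y)/(Q\bullet Y)$ is at most $(r+\alpha)/2$. Scale $Y$ so that $Q\bullet Y=\theta$, and hence $\|\sum_i y_i\|=\theta$. Let $s_i\ge0$ be the component of $y_i$ along $\sum_jy_j$, and let $t_i$ be the norm of its orthogonal component. Then $\theta=2\sum_is_i-Q\bullet Y$.

Put $x_i=\sqrt{\max\{0,s_i^2-t_i^2\}}$. If $x_ix_j>0$, the Cauchy–Schwarz inequality gives $y_i^Ty_j\ge s_is_j-t_it_j\ge x_ix_j$. Otherwise $y_i^Ty_j\ge x_ix_j$ holds because $Y\ge0$. Moreover
$$2s_i-\|y_i\|^2\le2s_i-2s_i^2+x_i^2\le\tfrac12(1+2x_i-x_i^2).$$
For the second inequality, bound the middle expression by $\frac12+x_i^2$ if $x_i\le\frac12$. If $x_i\ge\frac12$, use $s_i\ge x_i$ to bound it by $2x_i-x_i^2\le1$. Summing, and discarding half of the nonnegative off-diagonal terms, we obtain
$$\theta\le\tfrac12\sum_i(1+2x_i-x_i^2)-\sum_{i\ne j}q_{ij}x_ix_j\le\tfrac12\left(r+2e^Tx-x^TQx\right)\le\tfrac12(r+\alpha).\qquad\square$$

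**Theorem 1.** *Let $Q\in\mathcal S_n$ be nonnegative with unit diagonal, and let $\alpha^{-1}=\min\{x^TQx:x\ge0,\ e^Tx=1\}$. If $k>\alpha$ is an integer and $X\in\mathcal B_n^k$ has $E\bullet X=1$, then*
$$(Q\bullet X)^{-1}\le\frac{(k-1)(k+\alpha)}{k-\alpha}.\tag{3}$$
*For $k=\lceil(1+\sqrt2)\alpha\rceil$ the right side is less than $(3+2\sqrt2)\alpha$. In particular, $\beta_\infty(G)<(3+2\sqrt2)\alpha(G)$ for every graph $G$.*

*Proof.* Replacing each $q_{ij}$ by $\min\{1,q_{ij}\}$ does not increase $Q\bullet X$. It leaves $\alpha$ unchanged, by Lemma 1(iii) applied to the graph of pairs with $q_{ij}<1$. We may therefore assume that $Q\le E$.

Assign the indices independently and uniformly to $k$ blocks. Let $Q'$ be obtained from $Q$ by setting all entries within blocks to one, and let $\theta=(k+\alpha)/2$. By Lemma 2, $\theta Q'-E$ is a block cut. Since $\mathbb EQ'=(1-\frac1k)Q+\frac1kE$, averaging the inequalities $(\theta Q'-E)\bullet X\ge0$ gives
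$$Q\bullet X\ge\frac{k-\theta}{\theta(k-1)},\tag{4}$$
which is (3). With $j=k-\alpha$, the right side of (3) equals $j+3\alpha-1+2\alpha(\alpha-1)/j$. This is less than $(3+2\sqrt2)\alpha$ when $\sqrt2\alpha\le j<\sqrt2\alpha+1$. $\square$

## 3 Matrices that satisfy every cut

Theorem 1 uses only a few explicit cuts. A general block cut can have blocks of very different sizes, an arbitrary diagonal, and entries adapted to $X$. In this section we construct matrices against which this freedom does not help. From now on $\alpha\ge2$ is an integer and $1\le k\le\infty$.

**Definition 2.** *A matrix $U\in\mathcal S_r$ is $\alpha$-admissible if it has unit diagonal and entries in $[-1,1]$, and $U\bullet Y\ge0$ for every $Y\in\mathcal D_r$ with $\omega(G(Y))\le\alpha$. Let*
$$\delta(\alpha,k)=\sup\{-x^TUx:\ U\text{ is }\alpha\text{-admissible of order at most }k,\ x\ge0,\ e^Tx\le1\}.$$

Write $\delta=\delta(\alpha,k)$, so $0\le\delta\le1$. We will prove that $R(\alpha,k)=1+1/\delta$, with $1/0=\infty$. One direction is another averaging argument.

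**Lemma 3.** $R(\alpha,k)\le1+1/\delta$.

*Proof.* Assume $\delta>0$. Let $U$ be $\alpha$-admissible of order $r\le k$, and let $x\ge0$ have $e^Tx=1$ and $x^TUx=-d<0$. Let $\alpha(G)\le\alpha$. Assign each vertex $i$ independently to a block $\pi(i)\in[r]$ with distribution $x$. Put $v_{ij}=1$ on the diagonal and on the edges of $G$, and $v_{ij}=u_{\pi(i)\pi(j)}$ elsewhere.

We claim that $V$ is a block cut. Let $C$ be a set on which $\pi$ is injective, and let $U'$ be the corresponding principal submatrix of $U$. If $Y$ is DNN and $A[C]\bullet Y=0$, then $\omega(G(Y))\le\alpha$, so $U'\bullet Y\ge0$. By compactness of the DNN matrices with $E\bullet Y=1$, for each $\eta>0$ there is a $\mu\ge2$ with $U'+\eta E+\mu A[C]\in\mathcal D^*_{|C|}$. Lemma 1(i) gives $V[C]+\eta E\in\mathcal D^*_{|C|}$, and the claim follows as $\eta\to0$.

Now let $X\in\mathcal B_n^k$ have $E\bullet X=1$, and put $s=(I+A)\bullet X$. Then $0\le\mathbb E\,V\bullet X=s-d(1-s)$, so $1/s\le1+1/d$. $\square$

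For the other direction we place many copies of one fixed graph at random in $[n]$. That graph must have no clique of size $\alpha+1$, yet each of its edges must be able to play the role of any edge in any small graph with no such clique. We obtain it from a colouring device of Hodkinson and Otto [HO03].

Let $N\ge\alpha+1$. The vertices of $F_0$ are the pairs $(i,\chi)$, where $i\in[N]$ and $\chi$ assigns a colour in $[\alpha]$ to each $(\alpha+1)$-subset of $[N]$ containing $i$. Two vertices $(i,\chi)$ and $(j,\psi)$ are adjacent if $i\ne j$ and $\chi(C)\ne\psi(C)$ for every such subset $C$ containing both $i$ and $j$. The graph $F$ is obtained by replacing each vertex of $F_0$ by a *cloud* of $M$ mutually nonadjacent copies, with two clouds completely joined when their vertices are adjacent in $F_0$. An *arc* is an ordered pair of adjacent vertices.

**Lemma 4.** *We have $\omega(F)\le\alpha$, and the automorphisms of $F$ act transitively on its arcs. If $H$ is a graph on $[N]$ with $\omega(H)\le\alpha$, there is a homomorphism from $H$ to $F_0$ of the form $i\mapsto(i,\chi_i)$.*

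*Proof.* A clique whose first coordinates form an $(\alpha+1)$-set $C$ would assign $\alpha+1$ different colours to $C$, which is impossible.

We obtain automorphisms by permuting $[N]$, by permuting the colours separately for each $C$, and by permuting each cloud. The first kind matches the first coordinates of two given arcs, the second then matches their colours, and the third matches their positions in the clouds.

Finally, $H[C]$ is not complete for any $(\alpha+1)$-set $C$, so it has a proper $\alpha$-colouring. Let $\chi_i(C)$ be the colour of $i$ in this colouring. $\square$

A *placement* is a map $a:V(F)\to[n]$. For a pattern $\Gamma$ on $[n]$, let $\Gamma_a$ be the pattern on $V(F)$ in which $p$ and $q$ are adjacent when $a(p)$ and $a(q)$ are adjacent in $\Gamma$. For $w\in[0,1]^n$ define
$$\Psi_{\Gamma,w}(a)=\min\Big\{\operatorname*{avg}_{(p,q)\text{ arc of }F}w_{a(p)}w_{a(q)}u_{pq}:\ U\text{ is a normalized }\Gamma_a\text{-cut}\Big\}.\tag{5}$$
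The cut in (5) is chosen after the placement is known. The next lemma shows that on average it still cannot do much better than the matrices of Definition 2.

**Lemma 5.** *For every $\eta>0$ there are $N$ and $M$, depending only on $\alpha$ and $\eta$, with the following property. For every $n$, every pattern $\Gamma$ on $[n]$ with $\omega(\Gamma)\le k$, and every $w\in[0,1]^n$, a uniformly random placement satisfies*
$$\mathbb E\,\Psi_{\Gamma,w}(a)\ge-\delta\bar w^2-\eta.$$

*Proof.* Let $U(a)$ be the minimizer in (5) of least Frobenius norm. It is unique, so the map $a\mapsto U(a)$ commutes with the automorphisms of $F$. For an arc $(p,q)$ and $b,b'\in[n]$, put
$$h(b,b')=\mathbb E\,[\,u_{pq}(a)\mid a(p)=b,\ a(q)=b'\,].$$
By Lemma 4, $h$ is symmetric and does not depend on the arc. Also $|h|\le1$, and $h(b,b')=1$ unless $b$ and $b'$ are adjacent in $\Gamma$. Let $b_1,\dots,b_N$ be independent and uniform in $[n]$. Then
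$$\mathbb E\,\Psi_{\Gamma,w}(a)=\mathbb E\,w_{b_1}w_{b_2}h(b_1,b_2).\tag{6}$$
Let $\Gamma_b$ be the pattern on $[N]$ in which $i$ and $j$ are adjacent when $b_i$ and $b_j$ are adjacent in $\Gamma$. Note that $\omega(\Gamma_b)\le k$.

Call $\sigma=(p_1,\dots,p_N)$ a *section* if each $p_i$ is the first vertex in the cloud of some $(i,\chi_i)$. The number $S$ of sections does not depend on $M$. Define
$$U^\sigma=\mathbb E\,\big[\,U(a)[\sigma]\ \big|\ a(p_i)=b_i,\ i\in[N]\,\big].$$
This is an average of normalized $\Gamma_b$-cuts, and so is one itself. We claim that whenever $p_i$ and $p_j$ are adjacent in $F$,
$$\mathbb E\,\big(u^\sigma_{ij}-h(b_i,b_j)\big)^2\le1/M.\tag{7}$$

To see this, let $g=u_{p_ip_j}(a)$. For $l\in[M]$, obtain $\sigma^l$ from $\sigma$ by moving every vertex except $p_i,p_j$ to the $l$th position in its cloud. Put
$$D_l=\mathbb E\,[g\mid a|_{\sigma^l}]-\mathbb E\,[g\mid a(p_i),a(p_j)].$$
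Given $a(p_i)$ and $a(p_j)$, the $D_l$ are independent with mean zero, so they are orthogonal. They have equal norms by symmetry, and $\mathbb E\,gD_l=\mathbb ED_l^2$. Bessel's inequality gives $M\,\mathbb ED_1^2\le\mathbb Eg^2\le1$, which is (7).

Let $\zeta=\zeta(b_1,\dots,b_N)$ be the largest of the numbers $|u^\sigma_{ij}-h(b_i,b_j)|$, over all sections and all pairs with $p_i,p_j$ adjacent in $F$. By (7), $\mathbb E\zeta\le SN^2/\sqrt M$. Let $W\in\mathcal S_N$ have unit diagonal and off-diagonal entries $h(b_i,b_j)$, and put $W'=(W+\zeta E)/(1+\zeta)$.

Suppose that $Y\in\mathcal D_N$ is supported on a clique $C$ of $\Gamma_b$ and has $\omega(G(Y))\le\alpha$. By Lemma 4, some section $\sigma$ maps every edge of $G(Y)$ to an edge of $F$. Therefore
$$(W+\zeta E)\bullet Y\ge U^\sigma\bullet Y\ge0.$$
Thus $W'[C]$ is $\alpha$-admissible for every clique $C$ of $\Gamma_b$. The entries of $W'$ at nonadjacent pairs equal one, so Lemma 1(iii) gives $x^TW'x\ge-\delta(e^Tx)^2$ for all $x\ge0$. Taking $x_i=w_{b_i}/N$ yields
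$$x^TWx\ge-\delta(e^Tx)^2-2\zeta.$$
By (6), $\mathbb E\,x^TWx\le\mathbb E\Psi_{\Gamma,w}+2/N$. Also $\mathbb E(e^Tx)^2\le\bar w^2+1/N$. Hence
$$\mathbb E\Psi_{\Gamma,w}\ge-\delta\bar w^2-3/N-2SN^2/\sqrt M.$$
It remains to choose first $N$ and then $M$ large enough. $\square$

We need two results from the literature.

**Proposition 1.** [Tro12, Theorem 1.4] *Let $Z_1,\dots,Z_m\in\mathcal S_n$ be independent with mean zero. Suppose that $\|Z_t\|\le L$ and $\|\sum_t\mathbb EZ_t^2\|\le v$. Then $\|\sum_tZ_t\|\ge\tau$ with probability at most $2n\exp\big(-\tau^2/(2v+2L\tau/3)\big)$.*

**Proposition 2.** [DJL94] *A nonnegative symmetric matrix is CP if the matrix obtained by negating its off-diagonal entries is positive semidefinite.*

**Theorem 2.** *Let $0<\varepsilon<1$, $\alpha\ge\varepsilon^{-2}$ and $1<K<1+1/\delta(\alpha,k)$. For each $n$, let $\mathcal P_n$ be a family of patterns on $[n]$ with clique number at most $k$, and suppose that $\log|\mathcal P_n|=o(n^{2-\varepsilon})$. For all large $n$ there are a graph $G$ on $[n]$ with $\alpha(G)\le\alpha$ and a matrix $X\in\mathcal D_n$ such that*

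1. *$E\bullet X=1$ and $(I+A)\bullet X\le1/K$;*
2. *$V\bullet X\ge0$ for every $\Gamma\in\mathcal P_n$ and every $\Gamma$-cut $V$;*
3. *every principal submatrix of $X$ of order at most $n/K$ is CP.*

*Proof.* Choose $\gamma$ with $\max\{\delta,1/K\}<\gamma<1/(K-1)$. Then choose $L\ge1$ and $\eta>0$ with
$$6\eta L^2+2/L\le\gamma-\delta,\qquad\eta\le\gamma-1/K.\tag{8}$$
Fix the graph $F$ given by Lemma 5, and let $s=|V(F)|$. Take $m=\lceil n^{2-\varepsilon}\rceil$ independent uniform placements $a_1,\dots,a_m$, and define
$$Z(a)=\operatorname*{avg}_{(p,q)\text{ arc of }F}e_{a(p)}e_{a(q)}^T,\qquad B=\frac1m\sum_{t=1}^mZ(a_t).$$
We first establish three properties, each with probability tending to one.

*The spectrum.* We have $\mathbb EZ(a)=E/n^2$ and $\|Z(a)\|\le1$. Since $Z(a)$ is supported on the image of $a$, also $\mathbb EZ(a)^2\preceq(s/n)I$. Applying Proposition 1 to the centred matrices with $\tau=\eta m/n$ gives
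$$\|B-E/n^2\|\le\eta/n.\tag{9}$$

*Bounded weights.* For fixed $\Gamma$ and $w$, Hoeffding's inequality shows that the average of $\Psi_{\Gamma,w}(a_t)$ over $t$ falls more than $\eta$ below its mean with probability at most $\exp(-m\eta^2/2)$. Take a union bound over $\Gamma\in\mathcal P_n$ and over the at most $(1+1/\eta)^n$ vectors in $[0,1]^n$ whose entries are multiples of $\eta$. Rounding any $w$ down to such a vector changes $\Psi_{\Gamma,w}$ by at most $2\eta$. If $U$ is a normalized $\Gamma$-cut, then $(u_{a(p)a(q)})_{p,q}$ is feasible in (5). Lemma 5 therefore gives
$$(U\circ ww^T)\bullet B\ge-\delta\bar w^2-4\eta\tag{10}$$
simultaneously for all $\Gamma\in\mathcal P_n$, all normalized $\Gamma$-cuts $U$ and all $w\in[0,1]^n$.

*Large cliques.* We use the deletion method of [Erd59] to discard $o(m)$ placements so that the union of the remaining copies of $F$ has no clique of size $\ell=\alpha+1$. First discard each placement that is not injective, or whose image shares two points with another image. The expected fraction discarded is $O(1/n+m/n^2)=o(1)$.

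Suppose that an $\ell$-clique $T$ remains. It is not contained in a single image, because all its edges would then come from one copy of $F$. Call the intersections of $T$ with the remaining images *lines* if they have at least two points. Their sizes satisfy $2\le s_i<\ell$, and each pair in $T$ lies on exactly one line. For each of the boundedly many such systems of lines, the expected number of occurrences is
$$O\Big(n^\ell\prod_imn^{-s_i}\Big)=O(n^{\ell-\Sigma}),\qquad\Sigma=\sum_i(s_i-2+\varepsilon).$$
We claim that $\Sigma>\ell-2+\varepsilon$. Let $s_1$ be the largest size, and note that $s_i-2+\varepsilon\ge\varepsilon(s_i-1)$. Over the other lines that meet the largest one, the numbers $s_i-1$ sum to $s_1(\ell-s_1)$. If $\varepsilon s_1>1$, it follows that
$$\Sigma\ge s_1-2+\varepsilon+\varepsilon s_1(\ell-s_1)>\ell-2+\varepsilon.$$
If $\varepsilon s_1\le1$, then $\Sigma\ge\varepsilon^2\sum_is_i(s_i-1)=\varepsilon^2\alpha\ell\ge\ell$. This proves the claim, so the expected number of occurrences is $o(m)$. Discard one placement from each occurrence. By Markov's inequality only $o(m)$ placements are discarded in total, with probability tending to one.

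Fix placements with these three properties, and put $X_0=B+(\gamma/n)I$. By (8) and (9), $X_0\succeq0$. We next show that
$$(U\circ ww^T)\bullet X_0\ge0\tag{11}$$
for every $\Gamma\in\mathcal P_n$, every normalized $\Gamma$-cut $U$ and every $w\ge0$. Scale $w$ so that $\|w\|^2=n$. Write $w=w'+w''$, where $w''$ consists of the entries larger than $L$. The means of $w$ and $w'$ are at most one, and the mean of $w''$ is at most $1/L$. Thus (9) gives $(w'')^TBw\le1/L+\eta$. Applying (10) to $w'/L$, we obtain
$$(U\circ ww^T)\bullet X_0\ge\gamma+(U\circ w'w'^T)\bullet B-2(w'')^TBw\ge\gamma-\delta-4\eta L^2-2/L-2\eta\ge0.$$

Now form $X_1$ from $X_0$ by replacing $Z(a_t)$ with $\operatorname{Diag}(Z(a_t)e)$ for each discarded placement. This adds a nonnegative combination of matrices $(e_i-e_j)(e_i-e_j)^T$. The inner product of such a matrix with $U\circ ww^T$ is at least $(w_i-w_j)^2$. Hence $X_1$ is DNN and satisfies (11). By Lemma 1(ii), it satisfies every $\Gamma$-cut with $\Gamma\in\mathcal P_n$.

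Let $X=X_1/(1+\gamma)$, and let $G$ be the complement of $G(X)$. Then $\alpha(G)\le\alpha$, $E\bullet X=1$, and
$$(I+A)\bullet X=\operatorname{tr}X=\frac{\gamma+o(1)}{1+\gamma}\le\frac1K$$
for large $n$. Finally, suppose that $|C|\le n/K$. The off-diagonal part of $X_1[C]$ lies entrywise between $0$ and $B[C]$. Its norm is therefore at most $(1/K+\eta)/n\le\gamma/n$, while the diagonal entries of $X_1$ are at least $\gamma/n$. Proposition 2 shows that $X[C]$ is CP. $\square$

**Corollary 1.** *For every integer $\alpha\ge2$ and $1\le k\le\infty$, we have $R(\alpha,k)=1+1/\delta(\alpha,k)$.*

*Proof.* There are at most $n^n$ partitions of $[n]$. Apply Theorem 2 with $\varepsilon=3/4$, and combine it with Lemma 3. $\square$

## 4 Evaluation of the worst-case bound

In this section we estimate $\delta(\alpha,k)$. We begin with the values of $k$ for which it is easy to compute.

**Theorem 3.** *Let $\alpha\ge2$. Then $R(\alpha,k)=\infty$ for $k\le\alpha$, and $R(\alpha,\alpha+1)=\alpha^2$.*

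*Proof.* Testing with $Y=xx^T$ shows that every principal submatrix of order at most $\alpha$ of an $\alpha$-admissible matrix is copositive. Hence $\delta(\alpha,k)=0$ for $k\le\alpha$.

Suppose that $U$ is $\alpha$-admissible of order $\alpha+1$, and that its minimum on the simplex is $-d<0$. A minimizer $x$ must be positive, so $Ux=-de$. Choose $i$ with $x_i\le1/(\alpha+1)$, and let $y=x-x_ie_i$. Then $0\le y^TUy=-d+2dx_i+x_i^2$, which gives
$$d\le\frac{x_i^2}{1-2x_i}\le\frac1{\alpha^2-1}.$$
Equality holds for $U=(\alpha I-E)/(\alpha-1)$ and $x=e/(\alpha+1)$. To see that this $U$ is admissible, let $Y\in\mathcal D_{\alpha+1}$ have $\omega(G(Y))\le\alpha$. Two of its Gram vectors are orthogonal. Replacing them by their sum and applying the Cauchy–Schwarz inequality gives $E\bullet Y\le\alpha\operatorname{tr}Y$. Corollary 1 completes the proof. $\square$

For larger $k$ we will construct a random DNN matrix $Y$ that agrees in expectation with $xx^T$ off the diagonal, has small expected trace, and rarely has $\omega(G(Y))>\alpha$. The construction uses the following theorem of Frankl and Rödl, in the form stated in [KL14, Theorem 2].

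**Proposition 3.** [FR87] *For every $\eta\in(0,\frac12)$ there is a $b<2$ with the following property. If $D$ is an even integer with $\eta d<D<(1-\eta)d$, then a subset of $\{-1,1\}^d$ with no two points at Hamming distance $D$ has at most $b^d$ elements.*

The next lemma is a version of the vertex cover examples of Kleinberg and Goemans [KG98] and Charikar [Cha02]. The polynomial in the proof is Charikar's, up to an additive constant.

**Lemma 6.** *For every $\eta>0$ there are a finite set $\Omega$ and vectors $z(\xi)$, $\xi\in\Omega$, with mean $z_0$, such that*
$$z(\xi)^Tz(\xi')\ge0,\qquad z_0^Tz(\xi)=\|z_0\|^2=1,\qquad\|z(\xi)\|^2\le2+\eta,$$
*and every subset of $\Omega$ containing no two points with orthogonal vectors has at most $\eta|\Omega|$ elements.*

*Proof.* For an integer $t\ge2$, put $\lambda=1-1/t^2$ and
$$f(s)=s^{2t}+2t\lambda^{2t-1}s+(2t-1)\lambda^{2t}.$$
This polynomial is convex and $f(-\lambda)=f'(-\lambda)=0$, so $f\ge0$. Let $\Omega=\{-1,1\}^d$, where $4t^2$ divides $d$. Since $f$ has nonnegative coefficients, the matrix with entries $f(\xi^T\xi'/d)$ is DNN. All its rows have the same mean $\mu$, and $\mu\ge f(0)$ by convexity. Divide the matrix by $\mu$ and let the $z(\xi)$ be its Gram vectors. Then $z_0^Tz(\xi)=1$, and
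$$\|z(\xi)\|^2\le\frac{f(1)}{f(0)}\le\frac{4t}{(2t-1)\lambda^{2t}}.$$
Fix $t$ so that the right side is at most $2+\eta$. Points at the even Hamming distance $d(1-1/(2t^2))$ have orthogonal vectors, so Proposition 3 gives the last assertion for large $d$. $\square$

Any number of copies of $z_0$ form a clique. Random vectors $z(\xi)$ have the same mean and form only small cliques, but have about twice the squared norm. The following lemma balances these two choices. For $a>0$ define
$$g(a,k)=\max_{0<t\le k}\frac{\max\{0,t-a\}}{t(t+a)},$$
where $t$ is real.

**Lemma 7.** *Let $x\in\Re^r_+$, where $r\le k$ and $e^Tx\le1$. There are $\rho_1,\dots,\rho_r\in[0,1]$ with*
$$\sum_i\rho_i\le a,\qquad\sum_ix_i^2\,\frac{1-\rho_i}{1+\rho_i}\le g(a,k).$$

*Proof.* Minimizing the second sum subject to the first inequality is a convex problem that satisfies Slater's condition. Its dual function is zero at the multiplier $\nu=0$. At $\nu>0$ it equals $\nu\sum_i\varphi(x_i/\sqrt\nu)-\nu a$, where
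$$\varphi(y)=\min_{0\le\rho\le1}\Big(y^2\frac{1-\rho}{1+\rho}+\rho\Big)=\begin{cases}y^2,&0\le y\le1/\sqrt2,\\2\sqrt2\,y-y^2-1,&1/\sqrt2\le y\le\sqrt2,\\1,&y\ge\sqrt2.\end{cases}$$
Let $\hat\varphi(y)=(2\sqrt2-2)y$ for $y\le1$, and $\hat\varphi(y)=\varphi(y)$ for $y\ge1$. Then $\hat\varphi$ is concave and nondecreasing, and $\varphi\le\hat\varphi$. With $t=\min\{r,1/\sqrt\nu\}$,
$$\sum_i\varphi\Big(\frac{x_i}{\sqrt\nu}\Big)\le r\hat\varphi\Big(\frac1{r\sqrt\nu}\Big)=t\varphi\Big(\frac1{t\sqrt\nu}\Big).$$
For every $\rho\in[0,1]$ the dual function is therefore at most $\frac{1-\rho}{t(1+\rho)}+\nu(t\rho-a)$. The choice $\rho=\min\{1,a/t\}$ bounds this by $g(a,k)$. $\square$

**Theorem 4.** *If $\alpha\to\infty$ and $k/\alpha\to\kappa\in(1,\infty]$, then $R(\alpha,k)/\alpha\to c(\kappa)$, where $c$ is given by (2). In particular,*
$$\sup_G\frac{\beta_\infty(G)}{\alpha(G)}=3+2\sqrt2.$$

*Proof.* The right side of (3) increases with $\alpha$. Applying Theorem 1 with $\min\{k,\lceil(1+\sqrt2)\alpha\rceil\}$ blocks therefore gives $\limsup R(\alpha,k)/\alpha\le c(\kappa)$. By Corollary 1, it remains to show that $\limsup\alpha\,\delta(\alpha,k)\le1/c(\kappa)$.

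Fix $0<\varepsilon<1/4$, and take the vectors of Lemma 6 with $\eta=\varepsilon^2$. Let $U$ be $\alpha$-admissible of order at most $k$, and let $x\ge0$ have $e^Tx\le1$. After passing to a principal submatrix we may assume that $x>0$. Take $\rho$ from Lemma 7 with $a=(1-2\varepsilon)\alpha$.

Call $i$ *large* if $x_i\ge\varepsilon/\alpha$, and *small* otherwise. For large $i$, put $h_i=1-\rho_i$. For small $i$, reset $\rho_i=0$ and put $h_i=\alpha x_i/\varepsilon$. In both cases $h_i\le\alpha x_i/\varepsilon$, so $\sum_ih_i\le\alpha/\varepsilon$. Let $p_i=\rho_i+h_i/2$, and choose independently
$$y_i=\frac{x_i}{p_i}\cdot\begin{cases}z_0&\text{with probability }\rho_i,\\z(\xi_i)/2&\text{with probability }h_i,\text{ where }\xi_i\text{ is uniform in }\Omega,\\0&\text{otherwise.}\end{cases}$$
The Gram matrix $Y$ of these vectors is DNN, and $\mathbb Ey_i=x_iz_0$. For large $i$,
$$\mathbb E\|y_i\|^2-x_i^2\le x_i^2\Big(\frac{1-\rho_i}{1+\rho_i}+\varepsilon^2\frac{1-\rho_i}{(1+\rho_i)^2}\Big).$$
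For small $i$, $\mathbb E\|y_i\|^2\le3x_i^2/h_i=3\varepsilon x_i/\alpha$. Since $U$ has unit diagonal, it follows that
$$\mathbb E\,U\bullet Y\le x^TUx+(1+\varepsilon^2)\,g(a,k)+3\varepsilon/\alpha.\tag{12}$$

Let $J\subset\Omega$ contain no two points with orthogonal vectors. Count the indices that either chose $z_0$ or chose $z(\xi_i)/2$ with $\xi_i\in J$. This count is a sum of independent indicators, with mean at most $a+\varepsilon^2\sum_ih_i\le(1-\varepsilon)\alpha$. By the Chernoff bound it exceeds $\alpha$ with probability at most $\exp(-\varepsilon^2\alpha/2)$. Every clique of $G(Y)$ with at least two vertices is included in the count for some $J$. Hence
$$\Pr\{\omega(G(Y))>\alpha\}\le2^{|\Omega|}\exp(-\varepsilon^2\alpha/2).\tag{13}$$

Outside the event in (13), admissibility gives $U\bullet Y\ge0$. On that event $U\bullet Y\ge-T^2$, where $T=\sum_i\|y_i\|$. The summands of $T$ are independent and at most $x_i/p_i\le2$, and $\mathbb ET\le2$. Thus $\mathbb ET^4$ is bounded by an absolute constant. The set $\Omega$ depends only on $\varepsilon$, so (13) and the Cauchy–Schwarz inequality give $\mathbb E\,U\bullet Y\ge-\varepsilon/\alpha$ once $\alpha$ is large in terms of $\varepsilon$. Together with (12), this yields
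$$\alpha\,\delta(\alpha,k)\le(1+\varepsilon^2)\,g(1-2\varepsilon,\,k/\alpha)+4\varepsilon.$$
Let $\alpha\to\infty$ and then $\varepsilon\to0$. The right side tends to $g(1,\kappa)$. For $t\ge1$, the function $(t-1)/(t(t+1))$ increases up to $t=1+\sqrt2$ and decreases afterwards. Therefore $g(1,\kappa)=1/c(\kappa)$. $\square$

## 5 Applications

We now apply these results to the procedures of [DA10]. The stable set experiments there use cuts with four blocks. These are natural because $\mathcal D_4=\mathcal C_4$. Theorem 3 shows that all such cuts together guarantee a bound of at most $9$ when $\alpha(G)=3$, and that $9$ cannot be lowered. On graphs with $\alpha(G)\le4$ they can leave an arbitrarily large bound. Adding cuts in rounds does not change this, since the matrix of Theorem 2 satisfies every cut that could be generated.

The cuts of [DA10, Theorem 8] have a different block structure. They are $\Gamma$-cuts in which $\Gamma$ is the join of a clique with a disjoint union of cliques, and there are at most $(n+1)^n$ such patterns. The next result covers these cuts, the $5\times5$ cuts of [BAD09, DA10, BD13], and many possible extensions.

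**Corollary 2.** *For every $0<\varepsilon<1$ there is an $\alpha_0$ such that the following holds for $\alpha\ge\alpha_0$. For each $n$, let $\mathcal P_n$ be any family of at most $\exp(n^{2-\varepsilon})$ patterns on $[n]$. Add to the DNN relaxation of (1) all block cuts, all cuts of the form in [DA10, Theorem 8], all $\Gamma$-cuts with $\Gamma\in\mathcal P_n$, and all copositive cuts supported on at most $n/(6\alpha)$ indices. For every large $n$ there is a graph on $[n]$ with stability number at most $\alpha$ for which the resulting bound is at least $(3+2\sqrt2-\varepsilon)\alpha$.*

*Proof.* Put $K=(3+2\sqrt2-\varepsilon)\alpha<6\alpha$. By Corollary 1 and Theorem 4, $K<1+1/\delta(\alpha,\infty)$ for large $\alpha$. The logarithm of the total number of patterns is $o(n^{2-\varepsilon/2})$. Apply Theorem 2 with $k=\infty$ and with $\varepsilon/2$ in place of $\varepsilon$. $\square$

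The exponent $2-\varepsilon$ cannot be replaced by $2$. The matrix $\alpha(G)(I+A)-E$ is a $\Gamma$-cut when $\Gamma$ is the complement of $G$, so the family of all $2^{n(n-1)/2}$ patterns gives the exact stability number.

The constant also depends on the use of $\mathcal D^*$ in Definition 1. If the submatrices on cliques were only required to be copositive, then (4) would hold with $\theta=\alpha$. The resulting guarantee $\alpha(k-1)/(k-\alpha)$ tends to $\alpha$ as $k\to\infty$.

## 6 Conclusion

The block cuts of [DA10], taken over all partitions, reduce the unbounded gap of the DNN relaxation of the stable set problem to a worst-case factor of exactly $3+2\sqrt2$. Neither more blocks nor $\exp(n^{2-\varepsilon})$ further patterns fixed in advance can lower this factor. These results concern the strength of the cuts and do not give an efficient algorithm. Indeed, by Theorem 1 and [Zuc07], approximating $\beta_\infty(G)$ within a constant factor is NP-hard. We leave open whether a constant factor holds for nonnegative standard quadratic programs with unequal diagonal entries, which include the weighted stable set problem.
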